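# COMMUNICATE THEN ADAPT WITHOUT TUNING THE CONSENSUS WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The communicate-then-adapt method DAG-Adam runs Adam on the local gradient plus a consensus term with weight $\nu$. It is very sensitive to $\nu$, and choosing $\nu$ automatically was left open. We first show, in two standard hyper-parameter regimes, that a constant $\nu$ can forfeit the benefit of coordinate-wise adaptivity: on a two-node quadratic problem, either the fixed point is biased or the iteration count grows almost linearly with the dimension. We then remove the weight by modifying the method. Each node tracks the average momentum and uses its own preconditioner as its consensus weight. Preconditioners are never exchanged. For smooth non-convex losses, noise of bounded variance and geometrically mixing time-varying networks, we prove a bound on the expected gradient norm that holds for every learning rate, without bounded gradients or bounded heterogeneity. With second-moment parameter $\beta_2\ge1-1/T$ and no momentum, the rate is $\tilde O(T^{-1/4})$ and improves automatically to $\tilde O(T^{-1/2})$ when gradients are exact. With a momentum parameter that depends only on $T$, the method has linear speedup for large $T$. Adding a selection stage gives the order of the known lower bound for time-varying networks, up to logarithms, with no knowledge of the network or the noise level. This last comparison uses the Euclidean version with the learning rate that is optimal on a single node.

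## 1 INTRODUCTION

In decentralized training, $n$ nodes minimize an average of local losses and exchange vectors only with their neighbors. Adaptive methods such as AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) are attractive here for two reasons. Their guarantees hold for every learning rate, whereas the admissible step size of a decentralized method usually depends on a network that no node can see. They also exploit differences of scale between coordinates, which can save a factor of the dimension over SGD (Jiang et al., 2025).

Combining the two ideas is delicate. The paper *Communicate Then Adapt* (CTA) showed that averaging locally adapted steps leads to a biased limit when the data are heterogeneous. Its remedy, DAG-Adam, feeds Adam an augmented gradient that contains a consensus term of weight $\nu$. The resulting guarantee needs bounded gradients and $\nu<\epsilon/2$, where $\epsilon$ is Adam's offset. In its experiments the best $\nu$ ranges from $10^{-4}$ to $10^{-1}$, and the paper closes by asking how to choose $\nu$ automatically.

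We study the question behind this one: can a decentralized method keep both advantages of adaptivity without an extra parameter and without synchronizing its preconditioners? Our contributions are as follows.

- We show that the difficulty with a constant $\nu$ goes beyond finding its value. A small bias requires a small ratio $\gamma/\nu$, where $\gamma$ is the learning rate. On an explicit problem, the same ratio limits the speed of every flat coordinate (Proposition 1). This holds if $\epsilon\ge\nu$, and also if $\epsilon=0$ and $\beta_2\ge1-1/T$.

- We set the weight equal to the local preconditioner and add momentum tracking. Under smoothness, bounded variance and geometric mixing, Theorem 1 bounds the expected gradient norm for all values of the hyper-parameters. The bound has the coordinate-wise form known for centralized AdaGrad, and the dimension enters explicitly only through the offset $\epsilon$. For $\beta_2\ge1-1/T$, one choice of momentum gives adaptivity to the noise level and another gives linear speedup (Corollary 1). On a fixed network, one transmitted vector per iteration suffices.

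- We obtain both properties together by adding a selection stage that uses a shared random seed (Theorem 2). It needs no information about the network. In the Euclidean case, with the single-node optimal learning rate, its complexity has the order of the lower bound of Huang & Yuan (2022) up to logarithms.

**Related work on decentralized adaptive methods.** DAdam (Nazari et al., 2019) adapts the local gradient and is biased. Chen et al. (2021) correct it by running consensus on the second moments, and Huang et al. (2024) track adaptive step sizes in minimax problems. These analyses, like that of Liu et al. (2026), assume bounded gradients. Kuruzov et al. (2024) and Chen et al. (2026) give parameter-free methods for convex problems with exact gradients.

Tracking before a nonlinear step is not new. GTAdam (Carnevale et al., 2023) does so for strongly convex online problems, and Zhang et al. (2026) do so for Muon. The closest result is D-NASA (Li et al., 2024), which combines momentum, tracking and normalization and achieves linear speedup without problem parameters. Its guarantee is Euclidean and concerns a fixed network, and its rate remains $T^{-1/4}$ when gradients are exact. Our recursion is a close relative of GTAdam and D-NASA, and our contribution is the guarantee. To our knowledge, it is the first in the non-convex decentralized setting to combine private coordinate-wise preconditioners, arbitrary learning rates, unbounded gradients and adaptivity to the noise. The optimal non-adaptive methods of Lu & De Sa (2021) and Huang & Yuan (2022) choose their number of gossip rounds from the spectral gap.

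**Related work on adaptive gradient methods.** We use the anisotropic assumptions of Liu et al. (2025) and Jiang et al. (2025), in the block form of Xie et al. (2025). Our proof borrows the surrogate denominator of Ward et al. (2020), the joint treatment of AdaGrad and Adam of Défossez et al. (2022), and conditioning on the distant past from Duchi et al. (2012). Squared momenta are also accumulated by Levy et al. (2021). Selecting among runs by estimated gradient norm goes back to Ghadimi & Lan (2013), and Attia & Koren (2024) use it to remove tuning. Proposition 1 is in the spirit of the observation of Cohen et al. (2025) that oscillations can determine an adaptive preconditioner.

## 2 THE CONSTANT CONSENSUS WEIGHT AND ITS LIMITATION

**Problem.** The nodes start from a common point $x^0$ and solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F(x;\xi_i).\tag{1}$$

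**Notation.** The coordinates are partitioned into $q$ blocks. We write $z_k$ for block $k$ of $z$, $|z_k|$ for its Euclidean norm, and $\|z\|_1=\sum_k|z_k|$. The choice $q=d$ gives coordinate-wise adaptivity and the usual $\ell_1$ norm. The choice $q=1$ gives the Euclidean setting. We put $J=\frac1n\mathbb 1\mathbb 1^T$ and $\bar x=\frac1n\sum_ix_i$. The letter $C$ denotes absolute constants.

**Network topology and weights.** Iteration $t$ uses nonnegative doubly stochastic matrices $W^{(t)}$ and $\tilde W^{(t)}$ supported on the current graph. They may coincide and need not be symmetric. They do not depend on the samples. Write $\Phi(t,s)=W^{(t)}\cdots W^{(s)}$, and define $\tilde\Phi(t,s)$ likewise.

**Assumptions.**

**A.1** [SMOOTHNESS] We have $f(x^0)-\inf f\le\Delta$, and there are $L_k>0$ such that, for all $i,x,y$,

$$\sum_k L_k^{-1}|\nabla_kf_i(x)-\nabla_kf_i(y)|^2\le\sum_kL_k|x_k-y_k|^2.$$

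**A.2** [GRADIENT NOISE] Given the past, the gradient errors of different nodes are independent and have mean zero. Block $k$ of each error has second moment at most $\sigma_k^2$.

**A.3** [MIXING] There are $\chi\ge0$ and $\tau\ge1$ such that, for $s\le t$, both $\|\Phi(t,s)-J\|_2$ and $\|\tilde\Phi(t,s)-J\|_2$ are at most $\chi(1-1/\tau)^{t-s}$.

We set

$$L=\sum_kL_k,\qquad \sigma=\sum_k\sigma_k,\qquad G=\sum_k\Big(\frac1n\sum_i|\nabla_kf_i(x^0)|^2\Big)^{1/2}.$$

Heterogeneity enters only through $G$, which concerns the starting point. If every matrix is within $\rho<1$ of $J$, then A.3 holds with $\chi=1$ and $\tau=1/(1-\rho)$. If every product of $p$ consecutive matrices is within $1/2$ of $J$, it holds with $\chi=2$ and $\tau=2p$. Individual graphs may therefore be disconnected.

### 2.1 DAG-ADAM

Given a fixed matrix $W$, DAG-Adam forms

$$\hat g_i=\nabla F(x_i;\xi_i)+\frac\nu\gamma\Big(x_i-\sum_jw_{ij}x_j\Big)\tag{2}$$

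and updates each coordinate by

$$m_i\leftarrow\beta_1m_i+(1-\beta_1)\hat g_i,\quad v_i\leftarrow\beta_2v_i+(1-\beta_2)\hat g_i^2,\quad x_i\leftarrow x_i-\frac{\gamma m_i}{\sqrt{v_i}+\epsilon}.\tag{3}$$

### 2.2 ONE WEIGHT CANNOT SERVE ALL COORDINATES

The consensus term enters $v_i$. In a coordinate whose gradients are small, it can dominate the denominator. To quantify this, take $n=2$, $W=J$, coordinates $z_0,\dots,z_p$, and

$$f_1(z)=\frac{z_0^2}2+z_0+\frac1p\sum_{k=1}^p\Big(\frac{(z_k-1)^2}2+2z_k\Big),\qquad f_2(z)=-z_0+\frac1p\sum_{k=1}^p\Big(\frac{(z_k-1)^2}2-2z_k\Big).\tag{4}$$

With $x^0=0$ and $q=p+1$, we have $L=2$, $\Delta=1/2$ and $G=1+\sqrt5$ for every $p$. The following result is proved in Appendix B.

**Proposition 1** *Run DAG-Adam on (4) with exact gradients from $x_i=m_i=v_i=0$. Let $\max\{\beta_1,1/2\}\le\beta_2<1$. Suppose that $\epsilon\ge\nu$, or that $\epsilon=0$ and $\beta_2\ge1-1/T$.*

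*(i) At the unique point where both augmented gradients vanish, $\|\nabla f(\bar x)\|_1=\gamma/(2\nu)$.*

*(ii) There is $c>0$, depending only on $\beta_1$, with the following property. If $\gamma\le\nu$ and $T\sqrt{\log(2T)}\le c\,p\nu/\gamma$, then $\|\nabla f(\bar x^{(t)})\|_1\ge1/2$ for all $t\le T$.*

In these regimes, a fixed point of accuracy $\delta\le1/2$ forces $\tilde\Omega(p/\delta)$ iterations before the gradient norm even falls below $1/2$. The case $\epsilon\ge\nu$ includes the range of offsets required by CTA's convergence theorem. The method of the next section, with $\epsilon=1/q$, reaches accuracy $\delta$ on (4) in $\tilde O(\delta^{-2})$ iterations, with only logarithmic dependence on $p$.

## 3 SELF-WEIGHTED DECENTRALIZED ADAM

**The preconditioner as the weight.** The weight $\nu$ has the units of a gradient, and Proposition 1 suggests that it should vary between coordinates. Each node already stores such a quantity, its denominator $h_i$. The choice $\nu=h_i$ gives, in each block,

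$$x_i-\frac\gamma{h_i}\Big[m_i+\frac{h_i}\gamma\Big(x_i-\sum_j\tilde w_{ij}x_j\Big)\Big]=\sum_j\tilde w_{ij}x_j-\frac{\gamma m_i}{h_i}.\tag{5}$$

If $m_i$ were the local momentum, (5) would be the biased DAdam step. We therefore keep the communicate-then-adapt order: the momentum is communicated first, and $h_i$ is computed from the result.

---

**Algorithm 1** Self-weighted Adam (SW-Adam)

---

**Initialize** $x_i^{(1)}=x^0$ and $\mu_i^{(0)}=m_i^{(0)}=0$, $v_i^{(0)}=0$.

**For** $t=1,\dots,T$, every node $i$ **do in parallel**

1. $\mu_i^{(t)}=\beta_1\mu_i^{(t-1)}+(1-\beta_1)\nabla F(x_i^{(t)};\xi_i^{(t)})$ ▷ local momentum
2. $m_i^{(t)}=\sum_jw_{ij}^{(t)}\big(m_j^{(t-1)}+\mu_j^{(t)}-\mu_j^{(t-1)}\big)$ ▷ communicate
3. $v_{ik}^{(t)}=\beta_2v_{ik}^{(t-1)}+|m_{ik}^{(t)}|^2$ and $h_{ik}^{(t)}=(v_{ik}^{(t)}+\epsilon^2)^{1/2}$ ▷ private preconditioner
4. $x_{ik}^{(t+1)}=\sum_j\tilde w_{ij}^{(t)}x_{jk}^{(t)}-\gamma\,m_{ik}^{(t)}/h_{ik}^{(t)}$ ▷ step (5)

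---

Adam's factor $1-\beta_2$ is absorbed into $\gamma$ and $\epsilon$, so that $\beta_2=1$ gives an AdaGrad denominator. Unlike Adam, line 3 accumulates the squared momentum.

**Convergence Analysis.** Put $b=1/(1-\beta_1)$ and define

$$N=1+\lceil(b+\tau)\log(3T)\rceil,\qquad M=\min\Big\{T+N,\frac1{1-\beta_2}\Big\},\qquad \psi=\frac1{\sqrt{nb}}+\frac{2\chi\sqrt\tau}b,$$

$$\Lambda=1+T\log\frac1{\beta_2}+2\log\Big(1+\frac{2n(1+\chi)^2T^{3/2}(G+\sigma+\gamma LT)}\epsilon\Big).$$

Here $N$ is the memory of the tracked momentum and $M$ is the memory of the preconditioner. The factor $\psi$ measures how much noise survives, and $\Lambda$ bounds the expected sum of the squared normalized steps in one block. Proofs for this section are in Appendix C.

**Theorem 1** *Under A.1–A.3, let $\gamma,\epsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1]$ and $T\ge1$ be arbitrary. Define*

$$Q=\frac\Delta\gamma+\gamma L\Lambda\Big(N+\frac{\chi^2\tau^2}b\Big)+\chi\tau G\sqrt{\frac\Lambda b}+\psi\sigma\Lambda\sqrt N.$$

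*Then Algorithm 1 satisfies*

$$\mathcal G_T:=\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(\bar x^{(t)})\|_1+\frac1n\sum_i\|\nabla f(x_i^{(t)})\|_1\Big]\le\frac CT\Big(Q\sqrt M+\sqrt{Q\big(M\psi\sigma\sqrt{T\Lambda}+q\epsilon T\big)}\Big).\tag{6}$$

For a base learning rate $\eta>0$, let

$$K=\Delta/\eta+\eta L+q\epsilon.$$

From now on, $\tilde O$ hides only powers of logarithms of $n$, $T$ and $2+(G+\sigma+\eta L)/\epsilon$.

**Corollary 1** *Assume A.1–A.3 with $\chi\le2$. Let $T\ge\max\{2,b,\tau\}$, $\beta_2\in[1-1/T,1]$ and $\gamma=\eta/\sqrt b$ for any $\eta>0$.*

*(a) If $\beta_1=0$, then with $Q_1=K+\tau^2\eta L+\tau(G+\sigma)$,*

$$\mathcal G_T=\tilde O\Big(\frac{Q_1}{\sqrt T}+\sqrt{Q_1\sigma}\,\Big(\frac\tau T\Big)^{1/4}\Big).\tag{7}$$

*(b) If $b\ge n\tau$, then with $K_b=K+\tau G/b+\sigma/\sqrt{nb}$,*

$$\mathcal G_T=\tilde O\Big(\frac{\sqrt{K_b\,\sigma}}{(nT)^{1/4}}+K_b\sqrt{\frac bT}\Big).\tag{8}$$

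**Remark 1** *In (a) with $\beta_2=1$, the nodes need none of $L,\Delta,\sigma,\tau,n,T$. In (b), the choice $b=T^{1/3}$ uses only the horizon. For $T\ge(n\tau)^3$ it gives $\tilde O(\sqrt{K\sigma}\,(nT)^{-1/4})$ plus terms that decay at least as fast as $T^{-1/3}$, up to logarithms. This leading term is the corresponding term for AdaGrad with a batch of $n$ samples, and it does not involve the network. If $n$ is known, $b=\sqrt{T/n}$ satisfies the condition of (b) from $T=n^3\tau^2$ on.*

**Remark 2** *On a fixed network with $\|W-J\|_2\le\rho$, take $(W^{(t)},\tilde W^{(t)})=(W,I)$ for odd $t$ and $(I,W)$ for even $t$. Each node then sends one vector per iteration, as in DAG-Adam. Assumption A.3 holds with $\chi=1$ and $\tau=2/(1-\rho)$, so the leading term in Remark 1 is unchanged.*

**Remark 3** *For a fixed $\beta_2<1$, the quantity $\Lambda$ grows linearly in $T$ and the bound (6) does not vanish. The same happens in centralized bounds for Adam with constant parameters.*

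## 4 A NEAR-OPTIMAL RATE ON AN UNKNOWN NETWORK

The two parts of Corollary 1 use different momenta, and we do not claim that their dependence on $\tau$ is optimal. A selection stage addresses both points. Let each node have a budget of $T$ samples and $T$ gossip rounds, where a round may carry two vectors. Put $S=\lfloor T/(3+3\log_2T)\rfloor$.

---

**Algorithm 2** SW-Adam with selection

---

**For** each $B\in\{1,2,4,\dots\}$ with $B\le S$ **do**

1. Run Algorithm 1 from $x^0$ for $\lfloor S/B\rfloor$ iterations with $\gamma=\eta$, $\beta_1=0$ and $\beta_2=1$. Each iteration averages $B$ samples and uses $B$ gossip rounds.
2. Keep the iterates at one uniformly random iteration, drawn with a shared seed. Gossip them for $S$ rounds to obtain $z_i^B$.
3. Average $S$ fresh stochastic gradients at $z_i^B$. Gossip the results for $S$ rounds to obtain $y_i^B$.

Node $i$ **outputs** $\hat x_i=z_i^B$ for a value of $B$ that minimizes $\|y_i^B\|_1$.

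---

**Theorem 2** *Assume A.1 and A.2, and let the matrices of the gossip rounds satisfy A.3 with $\chi\le2$. Let $\eta,\epsilon>0$, and suppose that $S\ge2B_0$, where*

$$B_0=1+\Big\lceil\tau\log\Big(2nT^2\Big(1+\frac{G+\sigma+\eta L}\epsilon\Big)\Big)\Big\rceil.$$

*Then every node $i$ satisfies*

$$\mathbb E\|\nabla f(\hat x_i)\|_1=\tilde O\Big(\frac{\sqrt{K\sigma}}{(nT)^{1/4}}+K\sqrt{\frac\tau T}+\frac\sigma{\sqrt{nT}}\Big).\tag{9}$$

The proof is in Appendix D. The condition on $S$ only asks that the budget exceed the mixing time by logarithmic factors.

**Remark 4** *Take $q=1$, $\eta=\sqrt{\Delta/L}$ and $\epsilon\le\sqrt{L\Delta}$. Then (9) reaches an accuracy $\delta\le\sqrt{L\Delta}$ with*

$$T=\tilde O\Big(\frac{L\Delta\sigma^2}{n\delta^4}+\frac{\tau L\Delta}{\delta^2}\Big).$$

*For $\tau=1/(1-\rho)$, this is the order of the worst-case lower bound of Huang & Yuan (2022) for zero-respecting methods on time-varying networks. They state it for the mean squared gradient norm, whereas (9) concerns the mean norm. Their matching method uses $\rho$ and $\sigma$. Algorithm 2 uses neither.*

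## 5 CONCLUSION AND FUTURE WORKS

A constant consensus weight ties the bias of DAG-Adam to its speed in flat coordinates. Using the local preconditioner as the weight, and tracking the momentum, gives a method with the main guarantees of centralized adaptive methods. No agreement between the preconditioners is needed.

Our answer changes the recursion of DAG-Adam. We have not settled whether some rule for $\nu$ inside the unmodified recursion (2)–(3) can do as well. We also do not know whether (9) can be reached in a single run without selection. The results are theoretical, and the method has not been tested on deep networks.

## REFERENCES

- *Communicate Then Adapt: An Effective Decentralized Adaptive Method for Deep Training.* Manuscript, cited as CTA.
- A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.
- G. Carnevale, F. Farina, I. Notarnicola, G. Notarstefano. GTAdam: Gradient tracking with adaptive momentum for distributed online optimization. IEEE TCNS, 2023.
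- X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. Preprint, 2021.
- X. Chen, I. Kuruzov, G. Scutari. A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711, 2026.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. SIAM J. Optim., 2012.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
- X. Huang, K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. Preprint, 2022.
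- Y. Huang, X. Li, Y. Shen, N. He, J. Xu. Achieving near-optimal convergence for distributed minimax optimization with adaptive stepsizes. NeurIPS, 2024.
- R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD. COLT, 2025.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- I. Kuruzov, G. Scutari, A. Gasnikov. Achieving linear convergence with parameter-free algorithms in decentralized optimization. NeurIPS, 2024.
- K. Levy, A. Kavis, V. Cevher. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. NeurIPS, 2021.
- J. Li, X. Chen, S. Ma, M. Hong. Problem-parameter-free decentralized nonconvex stochastic optimization. arXiv:2402.08821, 2024.
- W. Liu et al. LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication. arXiv:2604.09970, 2026.
- Y. Liu, R. Pan, T. Zhang. AdaGrad under anisotropic smoothness. ICLR, 2025.
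- Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
- P. Nazari, D. A. Tarzanagh, G. Michailidis. DADAM: A consensus-based distributed adaptive gradient method for online optimization. Preprint, 2019.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. JMLR, 2020.
- S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. ICLR, 2025.
- H. Zhang, B. Kong, J. Geng, Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.

## A NOTATIONS AND PRELIMINARIES

**Notations.** A variable without a node index stacks all nodes, and $n\times n$ matrices act on the node index. We write

$$\theta=1-\beta_2,\qquad\lambda=1-1/\tau,\qquad\kappa=\chi\tau,\qquad\Psi=\Phi-J,\qquad\tilde\Psi=\tilde\Phi-J.$$

Let $g_i^{(t)}$ be the stochastic gradient and $e_i^{(t)}=g_i^{(t)}-\nabla f_i(x_i^{(t)})$ its error. Let $\mathcal F_t$ be generated by the samples up to iteration $t$; it is trivial for $t\le0$. The normalized step is $u_{ik}^{(t)}=m_{ik}^{(t)}/h_{ik}^{(t)}$, and $|u_{ik}^{(t)}|\le1$. Sums over $t$ run from $1$ to $T$ unless stated otherwise.

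**Algorithm reformulation.** Unrolling Algorithm 1 gives

$$m^{(t)}=\sum_{s=1}^t\Phi(t,s)(\mu^{(s)}-\mu^{(s-1)})=J\mu^{(t)}+\sum_{s=1}^t\Psi(t,s)(\mu^{(s)}-\mu^{(s-1)}),\tag{10}$$

$$\bar x^{(t+1)}=\bar x^{(t)}-\gamma\bar u^{(t)},\qquad x^{(t+1)}-\bar x^{(t+1)}=-\gamma(I-J)u^{(t)}-\gamma\sum_{s=1}^{t-1}\tilde\Psi(t,s+1)u^{(s)}.\tag{11}$$

The matrices are nonnegative and stochastic, so $|x_{ik}^{(t)}-x_k^0|\le\gamma T$ for $t\le T+1$.

**Smoothness.** The function $f$ inherits the inequality in A.1. Hence

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\sum_kL_k|y_k-x_k|^2.\tag{12}$$

Cauchy–Schwarz, applied to A.1 and to the minimum of (12) over $y$, gives

$$\|\nabla f_i(x)-\nabla f_i(y)\|_1\le L\max_k|x_k-y_k|,\qquad\|\nabla f(x^0)\|_1\le\sqrt{2L\Delta}.\tag{13}$$

**Norms of sequences.** For a random array $z=(z_{ik}^{(t)})$, define

$$\|z\|_\pm^2=\frac1n\sum_{i,k,t}L_k^{\pm1}\,\mathbb E|z_{ik}^{(t)}|^2,\qquad\|z\|_*=\frac1n\sum_{i,k}\Big(\sum_t\mathbb E|z_{ik}^{(t)}|^2\Big)^{1/2}.$$

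Cauchy–Schwarz gives $\|z\|_*\le\sqrt L\,\|z\|_-$. We use Young's convolution inequality in the following form. If deterministic matrices satisfy $\|H(t,s)\|_2\le a_{t-s}$, then the map $z\mapsto(\sum_{s\le t}H(t,s)z^{(s)})_t$ has norm at most $\sum_la_l$ for $\|\cdot\|_\pm$. For $H=\Psi$ or $\tilde\Psi$, this bound is $\kappa$.

## B PROOF OF PROPOSITION 1

In this appendix, $m_i$ and $v_i$ are those of (3), $h_i=\sqrt{v_i}+\epsilon$ and $u_i=m_i/h_i$. Time starts at $0$. In a given coordinate, write $y$ for the mean of the two models and $y\pm\delta$ for the models themselves.

**The fixed point.** In coordinate $0$, the equations are $y+\delta+1+\nu\delta/\gamma=0$ and $-1-\nu\delta/\gamma=0$. Thus $y=\gamma/\nu$ and $\partial_0f=\gamma/(2\nu)$. In every other coordinate,

$$\hat g_1=a+w,\qquad\hat g_2=a-w,\qquad a=\frac{y-1}p,\qquad w=\frac2p+\Big(\frac1p+\frac\nu\gamma\Big)\delta.$$

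The equations $a=w=0$ have a unique solution, and it has $y=1$. This proves (i).

**The speed limit.** Coordinates $1,\dots,p$ evolve identically, so it suffices to show $|y^{(t)}|\le1/2$ in one of them. Let $t\le T$, and assume this bound at all times $s<t$. Then $|a^{(s)}|\le3/(2p)$ at those times.

Since $h_i^{(s)}\ge\beta_2^{l/2}h_i^{(s-l)}$ and $\beta_2\ge\beta_1$,

$$|u_i^{(s)}|\le(1-\beta_1)\sum_{l=0}^s\beta_1^{l/2}\frac{|\hat g_i^{(s-l)}|}{h_i^{(s-l)}}.\tag{14}$$

The weights in (14) sum to at most $2$, so $|u_i^{(s)}|\le2/\sqrt\theta$. If $(1-\beta_1)\nu/\sqrt\theta\le7/p$, this already gives

$$|y^{(t)}|\le\frac{14\gamma T}{(1-\beta_1)\nu p},$$

which is at most $1/2$ for small $c$. Assume from now on that $(1-\beta_1)\nu/\sqrt\theta>7/p$.

We claim that

$$h_i^{(s)}\ge(1-\beta_1)\nu/4\qquad(1\le s<t).\tag{15}$$

For $\epsilon\ge\nu$ this is immediate, and it also holds at $s=0$. For $\epsilon=0$, the first gradients are $1/p$ and $-3/p$. Hence $u_1^{(0)}=-u_2^{(0)}=(1-\beta_1)/\sqrt\theta$ and $y^{(1)}=0$. Moreover,

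$$w^{(s+1)}=w^{(s)}-\tfrac12(\nu+\gamma/p)(u_1^{(s)}-u_2^{(s)}).\tag{16}$$

It follows that $|\hat g_i^{(1)}|\ge(1-\beta_1)\nu/\sqrt\theta-3/p\ge(1-\beta_1)\nu/(2\sqrt\theta)$. Together with $\beta_2^{T-1}\ge1/e$, this proves (15).

Next, (16) and $\gamma\le\nu$ give $|\hat g_i^{(s)}|\le5\nu T/\sqrt\theta$, and so $v_i^{(s)}\le25\nu^2T^3$. For $s\ge2$,

$$\frac{\theta(\hat g_i^{(s)})^2}{(h_i^{(s)})^2}\le\log\frac{v_i^{(s)}+\epsilon^2}{\beta_2(v_i^{(s-1)}+\epsilon^2)},$$

and for $s=0,1$ the left side is at most $1$. Sum these inequalities and use (14), (15) and $\log(1/\beta_2)\le2\theta$. With $C'$ denoting constants that depend only on $\beta_1$, we get

$$\sum_{s<t}|u_i^{(s)}|^2\le C'\big(\theta^{-1}\log(2T)+T\big).\tag{17}$$

Finally, $\hat g_1+\hat g_2=2a$ implies $|m_1+m_2|\le3/p$. Each $\sqrt{v_i}$ is a weighted Euclidean norm of past augmented gradients, so the triangle inequality gives $|h_1-h_2|\le(3/p)\min\{1,\theta T\}^{1/2}$. The mean moves in one step by

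$$\frac\gamma2|u_1+u_2|\le\frac\gamma{2h_1}\big(|m_1+m_2|+|u_2|\,|h_1-h_2|\big).$$

Sum over $s<t$, omitting $s=0$ when $\epsilon=0$, since that step leaves $y$ unchanged. By (15), (17) and Cauchy–Schwarz,

$$|y^{(t)}|\le\frac{C'\gamma T\sqrt{\log(2T)}}{\nu p}\le\frac12$$

for small $c$. This closes the induction. ∎

## C CONVERGENCE ANALYSIS

**Proof idea.** Normalization bounds the total squared movement of the models, whatever the learning rate (Lemma 1). The input of each node is therefore the global gradient, plus noise with a short memory (Lemma 2), plus an error of controlled total energy (Lemma 3). We then prove a descent inequality for one node and one block (Lemma 4) and add these inequalities. At no point are two preconditioners compared.

### C.1 THE STEPS, THE NOISE AND THE RESIDUAL

**Lemma 1 (Step budget)** *For every $i$ and $k$, $\sum_t\mathbb E|u_{ik}^{(t)}|^2\le\Lambda$. Consequently,*

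$$\|u\|_+\le\sqrt{L\Lambda},\qquad\|x-\bar x\|_+\le\gamma(1+\kappa)\sqrt{L\Lambda}.\tag{18}$$

**Proof.** Drop the indices $i,k$. We have $h_0=\epsilon$ and

$$h_t^2=\beta_2h_{t-1}^2+\theta\epsilon^2+|m_t|^2.\tag{19}$$

Thus $|u_t|^2\le1-\beta_2h_{t-1}^2/h_t^2\le\log\big(h_t^2/(\beta_2h_{t-1}^2)\big)$, and

$$\sum_t|u_t|^2\le T\log(1/\beta_2)+\log(1+v_T/\epsilon^2).$$

By (13), every block of every stochastic gradient has root mean square at most $\sqrt n(G+\sigma+\gamma LT)$. The same holds for $\mu$. The first form of (10) then gives $(\mathbb E|m_t|^2)^{1/2}\le2T\sqrt n(G+\sigma+\gamma LT)$. Since $v_T\le\sum_t|m_t|^2$, Jensen's inequality proves the first claim. The bounds (18) follow from it, (11) and Young's inequality. ∎

Substituting $\mu^{(s)}-\mu^{(s-1)}=(g^{(s)}-\mu^{(s-1)})/b$ into (10) gives $m^{(t)}=\sum_{s=1}^t\Gamma(t,s)g^{(s)}$, where

$$\Gamma(t,s)=\frac{\beta_1^{t-s}}bJ+\frac1b\Psi(t,s)-\frac1{b^2}\sum_{j=0}^{t-s-1}\beta_1^j\,\Psi(t,s+1+j).$$

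Define the filtered noise $\zeta$ and the residual $r$ by

$$\zeta^{(t)}=\sum_{s=1}^t\Gamma(t,s)e^{(s)},\qquad m_i^{(t)}=\nabla f(\bar x^{(t)})+r_i^{(t)}+\zeta_i^{(t)}.\tag{20}$$

For $t\le0$, set $\bar x^{(t)}=x^0$ and let $m^{(t)},v^{(t)},\zeta^{(t)}$ be zero. Then (20) gives $r_i^{(t)}=-\nabla f(x^0)$ at those times.

**Lemma 2 (Filtered noise)** *Let $t'<t$, and write $\zeta_{ik}^{(t)}=\zeta^{\rm old}+\zeta^{\rm new}$, where $\zeta^{\rm old}$ collects the terms with $s\le t'$. Then*

$$\mathbb E[\zeta^{\rm new}\mid\mathcal F_{t'}]=0,\qquad\mathbb E[|\zeta^{\rm new}|^2\mid\mathcal F_{t'}]\le\psi^2\sigma_k^2.$$

*If $t-t'\ge N$, then also $\mathbb E|\zeta^{\rm old}|^2\le4\psi^2\sigma_k^2/T$.*

**Proof.** Each row of $\Gamma(t,t-l)$ has Euclidean norm at most

$$\phi_l=\frac{\beta_1^l}{b\sqrt n}+\frac{\chi\lambda^l}b+\frac\chi b\sum_{j=0}^{l-1}\frac{\beta_1^j}b\lambda^{l-1-j}.$$

By A.2, errors at different times or different nodes are orthogonal. It therefore suffices to show

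$$\Big(\sum_{l\ge0}\phi_l^2\Big)^{1/2}\le\psi,\qquad\Big(\sum_{l\ge N}\phi_l^2\Big)^{1/2}\le\frac{2\psi}{\sqrt T}.$$

The first bound follows from $\sum_l\beta_1^{2l}\le b$, $\sum_l\lambda^{2l}\le\tau$ and $\sum_j\beta_1^j/b=1$.

For the second, note that $\beta_1^{(N-1)/2}$ and $\lambda^{(N-1)/2}$ are at most $T^{-1/2}$. The tails of the first two terms thus have norms at most $(nbT)^{-1/2}$ and $\chi\sqrt\tau/(b\sqrt T)$. The tail of the third has norm at most

$$\frac{\chi\sqrt\tau}b\sum_{j\ge0}\frac{\beta_1^j}b\lambda^{\max\{N-1-j,0\}}\le\frac{2\chi\sqrt\tau}{b\sqrt T},$$

as one sees by splitting the sum at $j=(N-1)/2$. ∎

Define the deterministic numbers $R_{ik}\ge0$ by

$$R_{ik}^2=\sum_{t=1-2N}^T\mathbb E|r_{ik}^{(t)}|^2+4N^2\sum_{t=1}^{T-1}\mathbb E|\nabla_kf(\bar x^{(t+1)})-\nabla_kf(\bar x^{(t)})|^2+4\psi^2\sigma_k^2.\tag{21}$$

**Lemma 3 (Residual)** *We have $\frac1n\sum_{i,k}R_{ik}\sqrt\Lambda\le CQ$.*

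**Proof.** For a sequence that vanishes at times $t\le0$, define

$$(\mathsf Ez)^{(t)}=\sum_{l\ge0}\frac{\beta_1^l}bz^{(t-l)},\qquad(\mathsf Dz)^{(t)}=z^{(t)}-z^{(t-1)},\qquad(\mathsf Pz)^{(t)}=\sum_{s=1}^t\Psi(t,s)z^{(s)}.$$

For the norm $\|\cdot\|_-$, the operator $\mathsf E$ has norm at most $1$, $\mathsf P$ at most $\kappa$, and $\mathsf{DE}=\mathsf{ED}$ at most $2/b$. Also $(z-\mathsf Ez)^{(t)}=\sum_{l\ge0}\beta_1^{l+1}(\mathsf Dz)^{(t-l)}$, so $\|z-\mathsf Ez\|_-\le b\|\mathsf Dz\|_-$.

For $t\ge1$, split $\nabla f_i(x_i^{(t)})=\alpha_i^{(t)}+c_i^{(t)}+w_i^{(t)}$, where

$$\alpha_i^{(t)}=\nabla f_i(x^0),\quad c_i^{(t)}=\nabla f_i(\bar x^{(t)})-\nabla f_i(x^0),\quad w_i^{(t)}=\nabla f_i(x_i^{(t)})-\nabla f_i(\bar x^{(t)}).$$

By A.1, (11) and (18), $\|\mathsf Dc\|_-\le\gamma\sqrt{L\Lambda}$ and $\|w\|_-\le\gamma(1+\kappa)\sqrt{L\Lambda}$. Since $\nabla f(\bar x)=J(\alpha+c)$, equations (10) and (20) give, for $t\ge1$,

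$$r=\big[J(\mathsf E\alpha-\alpha)+\mathsf{PDE}\alpha\big]+\big[J(\mathsf Ec-c)+\mathsf{PED}c\big]+\big[J\mathsf Ew+\mathsf{PDE}w\big].$$

In the first bracket, $J(\mathsf E\alpha-\alpha)^{(t)}=-\beta_1^t\nabla f(x^0)$ and $(\mathsf{DE}\alpha)^{(t)}=\beta_1^{t-1}\alpha^{(1)}/b$. Applying Young's inequality block by block bounds its $\|\cdot\|_*$ norm by $\sqrt b\,\|\nabla f(x^0)\|_1+\kappa G/\sqrt b$.

The other two brackets together have $\|\cdot\|_-$ norm at most

$$\Big[b+\kappa+\Big(1+\frac{2\kappa}b\Big)(1+\kappa)\Big]\gamma\sqrt{L\Lambda}\le\frac{2(b+\kappa)^2}b\gamma\sqrt{L\Lambda}.$$

In $\frac1n\sum_{i,k}R_{ik}$, the times $t\le0$ contribute at most $\sqrt{2N}\|\nabla f(x^0)\|_1$. The second sum in (21) contributes at most $2N\gamma L\sqrt\Lambda$. Using $b\le N$, $\|\cdot\|_*\le\sqrt L\|\cdot\|_-$ and (13), we obtain

$$\frac1n\sum_{i,k}R_{ik}\le C\Big[\sqrt{NL\Delta}+\frac{\kappa G}{\sqrt b}+\gamma L\sqrt\Lambda\Big(N+\frac{\kappa^2}b\Big)+\psi\sigma\Big].$$

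Multiply by $\sqrt\Lambda$ and use $\sqrt{NL\Delta\Lambda}\le\Delta/\gamma+\gamma L\Lambda N$. ∎

### C.2 ONE NODE AND ONE BLOCK

**Lemma 4 (Private descent)** *For each $i$ and $k$, let*

$$P_{ik}=\sum_t\mathbb E\langle\nabla_kf(\bar x^{(t)}),u_{ik}^{(t)}\rangle,\qquad D_{ik}=P_{ik}+12R_{ik}\sqrt\Lambda+6\psi\sigma_k\Lambda\sqrt N.$$

*Then $D_{ik}\ge0$, and*

$$\sum_t\mathbb E|\nabla_kf(\bar x^{(t)})|\le3\sqrt M\,D_{ik}+2\sqrt{D_{ik}\big(M\psi\sigma_k\sqrt{T\Lambda}+\epsilon T\big)}.\tag{22}$$

**Proof.** Drop the indices $i,k$, and put

$$a_t=\nabla_kf(\bar x^{(t)}),\qquad\varsigma=\psi\sigma_k,\qquad\omega=\sum_{l=0}^{N-1}\beta_2^l,\qquad c=\sqrt{2\omega}\,\varsigma+\frac R{\sqrt\Lambda}.$$

If $R=0$, then (21) forces $\varsigma=0$ and $a_t=0$ for all $t$, and the claim is trivial. Assume $R>0$. We will use

$$\omega\le\min\{N,M\},\qquad\sum_{l<2N}\beta_2^l\le2\omega,\qquad T\le M\Lambda.\tag{23}$$

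The last inequality holds because $\Lambda\ge\max\{1,\theta T\}$.

*Step 1: a denominator known $2N$ iterations in advance.* Fix $t$. Let $A_t=a_{t-2N}$, and let $\mathbb E'$ denote expectation given $\mathcal F_{t-2N}$. For $0\le l<2N$, split $\zeta_{t-l}$ at time $t-2N$ as in Lemma 2. By (20),

$$m_{t-l}=\hat m_{t,l}+\zeta_{t,l}^{\rm new}+z_{t,l},$$

where

$$\hat m_{t,l}=A_t+\zeta_{t,l}^{\rm old}\mathbf 1_{l\ge N},\qquad z_{t,l}=(a_{t-l}-A_t)+r_{t-l}+\zeta_{t,l}^{\rm old}\mathbf 1_{l<N}.$$

The difference $a_{t-l}-A_t$ is a sum of at most $2N$ consecutive increments of $a$. Thus (21) and the last part of Lemma 2 give

$$\sum_t\mathbb E|a_t-A_t|^2\le R^2,\qquad\sum_t\mathbb E|z_{t,l}|^2\le3R^2\quad\text{for each }l.\tag{24}$$

Define

$$\tilde h_t^2=\epsilon^2+\beta_2^{2N}v_{t-2N}+\sum_{l<2N}\beta_2^l|\hat m_{t,l}|^2+c^2,$$

$$U_t^2=\sum_{l<2N}\beta_2^l|\zeta_{t,l}^{\rm new}|^2,\qquad Z_t^2=\sum_{l<2N}\beta_2^l|z_{t,l}|^2.$$

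Both $A_t$ and $\tilde h_t$ are $\mathcal F_{t-2N}$-measurable. Since $\hat m_{t,l}=A_t$ for $l<N$,

$$\tilde h_t\ge\max\{c,\sqrt\omega\,|A_t|\}.\tag{25}$$

The true $h_t^2$ is given by the formula for $\tilde h_t^2$ with $m_{t-l}$ in place of $\hat m_{t,l}$ and without $c^2$. The triangle inequality, Lemma 2 and (24) therefore give

$$|h_t-\tilde h_t|\le c+U_t+Z_t,\qquad\mathbb E'U_t^2\le c^2,\qquad\sum_t\mathbb EZ_t^2\le6\omega R^2.\tag{26}$$

*Step 2: descent.* From $m_t=h_tu_t=A_t+\zeta_{t,0}^{\rm new}+z_{t,0}$ we get the identity

$$\langle a_t,u_t\rangle=\frac{|A_t|^2}{\tilde h_t}+\frac{\langle A_t,\zeta_{t,0}^{\rm new}\rangle}{\tilde h_t}+\frac{\langle A_t,z_{t,0}\rangle}{\tilde h_t}+\langle A_t,u_t\rangle\frac{\tilde h_t-h_t}{\tilde h_t}+\langle a_t-A_t,u_t\rangle.$$

The second term has mean zero. For the third, (25) gives

$$\frac{|A_t||z_{t,0}|}{\tilde h_t}\le\frac{|A_t|^2}{4\tilde h_t}+\frac{|z_{t,0}|^2}c.$$

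We split the fourth term according to (26). Its $Z_t$ part is at most $|u_t|Z_t/\sqrt\omega$ by (25). For its remaining part, conditional Cauchy–Schwarz gives

$$\frac{|A_t|}{\tilde h_t}\mathbb E'\big[|u_t|(c+U_t)\big]\le\frac{2c|A_t|}{\tilde h_t}\big(\mathbb E'|u_t|^2\big)^{1/2}\le\frac{|A_t|^2}{4\tilde h_t}+4c\,\mathbb E'|u_t|^2.$$

Take expectations and sum over $t$. By Lemma 1, (24), (26) and Cauchy–Schwarz,

$$\frac12\sum_t\mathbb E\frac{|A_t|^2}{\tilde h_t}\le P+\frac{3R^2}c+\sqrt6\,R\sqrt\Lambda+4c\Lambda+R\sqrt\Lambda\le D-R\sqrt\Lambda.\tag{27}$$

The last step uses $8+\sqrt6\le11$ and $4\sqrt2\le6$. In particular, $D\ge R\sqrt\Lambda\ge0$.

*Step 3: the size of the denominator.* Equation (19) implies $h_t-\sqrt{\beta_2}\,h_{t-1}\le\theta\epsilon+\langle m_t,u_t\rangle$, and $\langle m_t,u_t\rangle\ge0$. Unroll this inequality, using $\theta\le2(1-\sqrt{\beta_2})$ and $\sum_{l<T}\beta_2^{l/2}\le2M$. The result is

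$$\sum_th_t\le2\epsilon T+2M\sum_t\langle m_t,u_t\rangle.$$

By (20), Lemma 1 and $\mathbb E|\zeta_t|^2\le\varsigma^2$,

$$\sum_t\mathbb E\langle m_t,u_t\rangle\le P+R\sqrt\Lambda+\varsigma\sqrt{T\Lambda}.$$

By (26) and (23),

$$\sum_t\mathbb E|h_t-\tilde h_t|\le2cT+\sqrt{6\omega T}\,R\le2Mc\Lambda+\sqrt6\,MR\sqrt\Lambda.$$

Adding these estimates gives

$$\sum_t\mathbb E\tilde h_t\le2\epsilon T+2M\big(D+\varsigma\sqrt{T\Lambda}\big).\tag{28}$$

*Step 4: conclusion.* By Cauchy–Schwarz, (27) and (28),

$$\Big(\sum_t\mathbb E|A_t|\Big)^2\le4D\big(\epsilon T+MD+M\varsigma\sqrt{T\Lambda}\big).$$

Finally, (24), (23) and (27) give $\sum_t\mathbb E|a_t-A_t|\le\sqrt T\,R\le\sqrt M\,D$. The two bounds imply (22). ∎

### C.3 PROOFS OF THEOREM 1 AND COROLLARY 1

**Proof of Theorem 1.** Apply (12) to $\bar x^{(t+1)}=\bar x^{(t)}-\gamma\bar u^{(t)}$ and sum over $t$. With Lemma 1 and Jensen's inequality,

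$$\frac1n\sum_{i,k}P_{ik}=\sum_t\mathbb E\langle\nabla f(\bar x^{(t)}),\bar u^{(t)}\rangle\le\frac\Delta\gamma+\frac{\gamma L\Lambda}2.$$

Lemma 3 now gives $\frac1n\sum_{i,k}D_{ik}\le CQ$. Sum (22) over $k$, average over $i$, and apply Cauchy–Schwarz. This yields

$$\sum_t\mathbb E\|\nabla f(\bar x^{(t)})\|_1\le CQ\sqrt M+C\sqrt{Q\big(M\psi\sigma\sqrt{T\Lambda}+q\epsilon T\big)}.$$

For the local models, A.1 and (18) give

$$\frac1n\sum_{i,t}\mathbb E\|\nabla f(x_i^{(t)})-\nabla f(\bar x^{(t)})\|_1\le\gamma L(1+\kappa)\sqrt{T\Lambda}\le CQ\sqrt M.$$

Here we used $T\le M\Lambda$ and $2\kappa\le b+\kappa^2/b$. Dividing by $T$ proves (6). ∎

**Proof of Corollary 1.** The hypotheses give $\Lambda=\tilde O(1)$, $N=\tilde O(b+\tau)$ and $M=\tilde O(T)$. So (6) becomes

$$\mathcal G_T=\tilde O\Big(\frac{Q+q\epsilon}{\sqrt T}+\frac{\sqrt{Q\psi\sigma}}{T^{1/4}}\Big).\tag{29}$$

If $b=1$, then $\psi\le5\sqrt\tau$ and $Q+q\epsilon=\tilde O(Q_1)$, which gives (7). If $b\ge n\tau$, then $\psi\le5/\sqrt{nb}$ and $Q+q\epsilon=\tilde O(\sqrt b\,K_b)$, which gives (8). ∎

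## D PROOF OF THEOREM 2

There are at most $1+\log_2T$ values of $B$. Each uses at most $2S$ samples and $3S$ gossip rounds, so the budget is respected. Let $\bar x^B$ be the average of the iterates kept in run $B$. By the definition of $B_0$, any product of at least $B_0$ consecutive gossip matrices is within

$$\vartheta=\frac1{nT^2\big(1+(G+\sigma+\eta L)/\epsilon\big)}$$

of $J$ in operator norm.

**One candidate is good.** Let $B$ be the smallest power of two that is at least $\max\{B_0,\sigma^2/(nK^2)\}$.

Suppose first that $B\le S$. Run $B$ has $T'\ge S/(2B)$ iterations. It satisfies A.2 with $\sigma/\sqrt B$ in place of $\sigma$. Since $\lambda^B\le1/2$, it satisfies A.3 with $(\vartheta,2)$ in place of $(\chi,\tau)$. For this run,

$$\psi\le C/\sqrt n,\qquad\vartheta G\le\epsilon,\qquad M=\tilde O(T'),\qquad Q=\tilde O\big(K+\sigma/\sqrt{nB}\big)=\tilde O(K).$$

Theorem 1, in the form (29), gives

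$$\mathbb E\|\nabla f(\bar x^B)\|_1=\tilde O\Big(K\sqrt{\frac BS}+\frac{\sqrt{K\sigma}}{(nS)^{1/4}}\Big).$$

By the choice of $B$, this is within the right side of (9).

Suppose instead that $B>S$. Since $S\ge2B_0$, we must have $\sigma^2/(nK^2)>S/2$. The run with the largest admissible power of two has a single iteration, so it keeps $x^0$. By (13), $\|\nabla f(x^0)\|_1\le K\le\sigma\sqrt{2/(nS)}$. This is again within (9).

**Every candidate is measured accurately.** Each block of each kept iterate is within $\eta T$ of $x^0$. A matrix of norm at most $\vartheta$ has absolute row sums at most $\vartheta\sqrt n$. Hence $|z_{ik}^B-\bar x_k^B|\le\vartheta\sqrt n\,\eta T$, and (13) gives

$$\|\nabla f_j(z_i^B)-\nabla f_j(\bar x^B)\|_1\le\epsilon/T\qquad\text{for all }i,j.\tag{30}$$

In line 3 of Algorithm 2, each local average of stochastic gradients has expected $\|\cdot\|_1$ norm at most $\sqrt n\,G+\eta LT+\sigma$. Replacing the exact network average by gossip therefore adds an expected error of at most $\epsilon/T$. The exact network average has expected sampling error at most $\sigma/\sqrt{nS}$. With (30),

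$$\mathbb E\|y_i^B-\nabla f(\bar x^B)\|_1\le\frac\sigma{\sqrt{nS}}+\frac{2\epsilon}T.\tag{31}$$

**Selection.** Let $B^\star$ index the good candidate found above. The selection rule and (30) imply

$$\|\nabla f(\hat x_i)\|_1\le\|\nabla f(\bar x^{B^\star})\|_1+2\sum_B\|y_i^B-\nabla f(\bar x^B)\|_1+\frac\epsilon T.$$

Take expectations and use (31) and $\epsilon\le K$. This proves (9). ∎
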